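# MINIMAX ESTIMATION AND MODEL SELECTION IN GENERALIZED FUNCTIONAL PARTIALLY ADDITIVE MODELS, FROM NOISY TO NOISELESS RESPONSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine, up to constants, the minimax risk in the generalized functional partially additive model for every bound $\sigma^2\in[0,1]$ on the conditional variance of the response. The link is known and has derivative bounded above and below. The functional predictor is sub-Gaussian and fully observed, with unknown covariance, eigenvalues of order $k^{-a}$ and a smooth slope. Among $p$ weakly dependent scalar covariates, at most $s$ have a nonzero effect, of Hölder smoothness $r$, and $s\log(ep/s)\le n^{1-\kappa}$. Smoothing, variable selection and estimation of the principal components each add a term that the classical rates omit. For noiseless responses the risk has order
$$s(s/n)^{2r}+s\{\log(ep/s)/(n\log n)\}^{2r+1}+n^{-2a}.$$
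One polynomial-time estimator attains the rate for all $\sigma$ without knowing $\sigma$. For independent covariates, polynomial $p$, $s\ge\log^3n$, $r>1/4$ and a link with Lipschitz derivative, we also find the weakest signal that permits exact selection, up to logarithmic factors. It is governed by the effective variance $\sigma^2+s(s/n)^{2r}+n^{-2a}$.

*Key words and phrases:* functional principal components; median of means; minimax rate; optimal recovery; sparse additive model.

## 1. Introduction

Many regression problems involve a curve together with a long list of scalar covariates. Kong et al. (2016) treated the case of linear scalar effects, and Du et al. (2019) allowed additive effects and a link function. Liu et al. (in press) let the number $p$ of additive components diverge and combined splines, functional principal components and the group SCAD penalty. They obtained a convergence rate and an oracle property for a fixed number $s$ of nonzero components and $p=O(n^C)$ with $C<1/3$. This leaves open how accurately the model can be estimated, and how weak a component can be and still be selected.

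At a fixed noise level, benchmarks are available for the two parts separately. A component of smoothness $r$ costs $n^{-2r/(2r+1)}$ (Stone (1986)). The sparse additive model has rate $sn^{-2r/(2r+1)}+s\log(p/s)/n$ (Raskutti et al. (2012)); see Tan and Zhang (2019), Haris et al. (2022) and Ferrere et al. (2026) for further developments. With eigenvalues of order $k^{-a}$ and slope coefficients of order $k^{-b}$, the functional linear model has prediction rate $n^{-(a+2b-1)/(a+2b)}$. For the minimax theory of that model, see Hall and Horowitz (2007), Cardot and Johannes (2010) and Dou et al. (2012).

Our question comes from the biscuit dough example of Liu et al. The response and the three scalar covariates are percentages of the same dough, and the curve is its spectrum. The covariates therefore leave very little unexplained. Replacing $1/n$ by $\sigma^2/n$ in the benchmarks would predict perfect recovery as the noise level $\sigma$ tends to zero, which is impossible from $n$ points.

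Much less is known in this regime. For one function of a fixed number of variables, Krieg and Sonnleitner (2024) gave rates for noiseless random samples, and DeVore et al. (2025) gave rates at all noise levels on a grid. Tyagi and Vybiral (2019) recovered sparse additive functions from points chosen by the user. Cui et al. (2021) found that noiseless ridge regression saturates at $n^{-2a}$.

This paper gives the minimax risk of the hybrid model for all $\sigma\in[0,1]$, with no logarithmic gap, under conditions C1–C5 below. Three effects appear which, to our knowledge, have not been established before.

1. The components compete for observations. Each has squared error at least of order $(s/n)^{2r}$, even for independent covariates.
2. Finding the active covariates has a cost without any noise. A narrow bump in one covariate can be imitated exactly by an irrelevant covariate.
3. If the covariance operator is unknown, no estimator improves on $\sigma^{2-1/a}/n+n^{-2a}$, even when the slope is a multiple of the leading eigenfunction.

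For independent covariates we show further that the unresolved parts of the model act as noise in variable selection.

Several of our tools are borrowed. Refitting residuals on fresh samples comes from Wasilkowski and Woźniakowski (2007) and Krieg (2019). We use hard thresholding (Blumensath and Davies (2009)) with the enlarged support of Jain et al. (2014), and the median-of-means comparisons of Lecué and Lerasle (2020). That a rough regression function can imitate noise underlies the lower bounds of Wang et al. (2008).

Section 2 describes the model and the estimator. Section 3 states the conditions and theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Model and estimation

### 2.1 Model with a free noise level

We observe $n$ independent copies of $(X,\mathbf Z,Y)$, where $\mathbf Z\in[0,1]^p$ and $X$ is a centered random element of $L^2[0,1]$. With $F$ the inverse link, the model is
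$$E(Y\mid\mathbf Z,X)=F(\eta),\quad \operatorname{Var}(Y\mid \mathbf Z,X)\le\sigma^2,\quad \eta=\mu+\sum_{j=1}^p h_j(Z_j)+\langle\alpha,X\rangle, \tag{2.1}$$
where $\int_0^1h_j=0$. As in quasi-likelihood theory, nothing is assumed about higher moments of the error.

Let $\Gamma$ be the covariance operator of $X$. Denote its eigenvalues by $\nu_1\ge\nu_2\ge\cdots$, an orthonormal basis of eigenfunctions by $\phi_k$, and the scores by $\xi_k=\langle X,\phi_k\rangle$. Write $\|\cdot\|_2$ for the $L^2[0,1]$ norm and $\|\beta\|_\Gamma^2=\langle\Gamma\beta,\beta\rangle$. For $f=f_0+\sum_jf_j(Z_j)+\langle\beta,X\rangle$ with $f_0\in\mathbb R$ and $\int f_j=0$, put
$$\|f\|^2=f_0^2+\sum_{j=1}^p\|f_j\|_2^2+\|\beta\|_\Gamma^2. \tag{2.2}$$
The loss is $\|\hat\eta-\eta\|^2$.

Fix $r>0$, $a>1$, $b>a/2+1$, $\kappa\in(0,1)$ and $M\ge3\cdot2^a$. The symbols $c,C$ denote positive constants depending only on these. Let $q=\lceil r\rceil-1$. Let $\mathcal H(r)$ consist of the functions on $[0,1]$ with $\int h=0$, $\|h\|_\infty\le M$ and $|h^{(q)}(z)-h^{(q)}(z')|\le M|z-z'|^{r-q}$. Finally, set
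$$\lambda=\frac{\log(ep/s)}{n},\qquad L(\sigma)=\min\Big\{\log n,\ \log\Big(e+\frac{\lambda^{2r}}{\sigma^2}\Big)\Big\},\qquad L(0)=\log n .$$

### 2.2 Estimation and variable selection via repeated residual fitting

Let $1,B_1,B_2,\ldots$ be the orthonormal basis of dyadic piecewise polynomials of degree $q$ (Alpert (1993)), ordered from coarse to fine. After the initial Legendre polynomials, each dyadic interval $I$ carries $q+1$ basis functions. They are bounded by $C|I|^{-1/2}$ and orthogonal to polynomials of degree $q$. By Taylor's formula there is a constant $C_0$ such that
$$\mathcal H(r)\subset\mathcal B=\Big\{\sum_l\theta_lB_l:\ |\theta_l|\le C_0l^{-r-1/2}\Big\}.$$
Summing over dyadic levels gives, for every integer $K\ge1$ and every difference $f$ of two elements of $\mathcal B$,
$$\sum_{l\le K}B_l^2\le CK,\qquad \sum_{l>K}\langle f,B_l\rangle^2\le CK^{-2r},\qquad \|f\|_\infty^2\le C\big(K\|f\|_2^2+K^{-2r}\big). \tag{2.3}$$

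From the first $\lfloor n/4\rfloor$ curves, compute the average $\hat\Gamma$ of $X_i\otimes X_i$ and its eigenpairs $(\hat\nu_k,\hat\phi_k)$, completed to an orthonormal basis. Reserve the last $\lfloor n/4\rfloor$ observations for validation.

The *median of means with $J$ blocks* splits a sample into $J$ equal blocks, discards any remainder, and returns the median of the block averages. The constants $\tau$, $A$ and $c_0$ below are fixed in the Appendix. One *round* with parameters $(N,K,m,J)$ updates a current fit $\tilde\eta$ as follows. Write $\zeta=Y-F(\tilde\eta)$ for the residual.

**Step 1 (directions).** With $\mathbb P_N$ the average over $N$ unused observations, compute
$$\hat g_0=\mathbb P_N\zeta,\quad \hat g_j=\sum_{l\le K}\mathbb P_N\{\zeta B_l(Z_j)\}B_l,\quad \hat g_X=\sum_{k\le m,\ \hat\nu_k>0}\hat\nu_k^{-1}\mathbb P_N\{\zeta\langle X,\hat\phi_k\rangle\}\hat\phi_k .$$
Put $u_j=\hat g_j/\|\hat g_j\|_2$, or $u_j=B_1$ if $\hat g_j=0$.

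**Step 2 (lengths).** On $N$ further observations, let $\hat\vartheta_j$ be the median of means of $\zeta u_j(Z_j)$ with $J$ blocks.

**Step 3 (update and selection).** Add $\tau\hat g_0$ to the intercept, $\tau\hat\vartheta_ju_j$ to the $j$th component and $\tau\hat g_X$ to the slope. Retain the $\min(As,p)$ components of largest $L^2$ norm and set the others to zero. Clip the retained coefficients to the bounds defining $\mathcal B$, the intercept to $[-Ms,Ms]$, and each coefficient of the slope in the basis $\hat\phi_k$ to $[-2M,2M]$.

Separating Steps 1 and 2 means that only one scalar per covariate must be controlled uniformly over the $p$ covariates. The number of blocks sets a trade-off. Many blocks guard against irrelevant covariates, but they hide features narrower than $J/N$.

For a trial noise level $\bar\sigma\in(0,1]$, define
$$K_*=\min\Big\{\Big(\frac n{\bar\sigma^2}\Big)^{\frac1{2r+1}},\frac{c_0n}s\Big\},\quad m_*=\min\Big\{\Big(\frac n{\bar\sigma^2}\Big)^{\frac1{a+2b}}+\bar\sigma^{-1/a},\,c_0n\Big\},\quad J=4\Big\lceil\frac{n\lambda}{\kappa L(\bar\sigma)}\Big\rceil .$$
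Start from zero and run rounds $t=T,T-1,\ldots,1$, where $T=\lceil\log^2n\rceil$, with
$$N=\lfloor n/(8t^2)\rfloor,\qquad K=\lceil K_*/t^2\rceil,\qquad m=\lceil m_*/t^2\rceil. \tag{2.4}$$
These rounds use fewer than $n/2$ observations. Let $\eta_i$ be the output for $\bar\sigma=2^{-i}$, $0\le i\le T$, all computed from the same batches.

On the validation sample, let $D_{ii'}$ be the median of means of $\{Y-F(\eta_i)\}^2-\{Y-F(\eta_{i'})\}^2$ with $\lceil\log n\rceil$ blocks. The estimator $\hat\eta$ is the $\eta_i$ that minimizes $\max_{i'}D_{ii'}$. It does not use $\sigma$. Given the inner products between the curves, its cost is polynomial in $n$ and $p$.

## 3. Asymptotic properties

The quantities $s\le p$ and $\sigma\in[0,1]$ may vary with $n$. We impose the following conditions.

**C1:** Model (2.1) holds. The function $F$ is known and continuously differentiable, with $M^{-1}\le F'\le M$ on $\mathbb R$.

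**C2:** $|\mu|\le Ms$, every $h_j$ belongs to $\mathcal H(r)$, and $S=\{j:h_j\ne0\}$ has at most $s$ elements.

**C3:** $M^{-1}k^{-a}\le\nu_k\le Mk^{-a}$, and $\alpha=\sum_k\gamma_k\phi_k$ with $|\gamma_k|\le Mk^{-b}$. Moreover $E(\xi_k^2\mid\mathbf Z)\le M\nu_k$, and $E\exp\langle\beta,X\rangle\le\exp(M\|\beta\|_\Gamma^2)$ for all $\beta$.

**C4:** The density of each $Z_j$ given $X$ and the other scalar covariates is at most $M$. Every $f$ as in (2.2) satisfies $M^{-1}\|f\|^2\le Ef^2\le M\|f\|^2$.

**C5:** $s\log(ep/s)\le n^{1-\kappa}$.

Condition C1 plays the role of the bounded curvature condition of Liu et al. The decay conditions in C3 are theirs, but we require sub-Gaussian tails and no eigenvalue spacing. For suitable $M$, condition C4 and the conditional moment bound in C3 hold whenever the density of $\mathbf Z$ given $X$ is bounded above and below. Under C1 and C4, the loss is equivalent to the excess mean squared prediction error.

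Let $\mathcal P(\sigma)$ be the set of distributions satisfying C1–C4. Define $R_n(\sigma)=R^{\rm add}+R^{\rm sel}+R^{\rm fun}$, where
$$\begin{aligned}
R^{\rm add}&=s\Big(\frac{\sigma^2}n\Big)^{\frac{2r}{2r+1}}+s\Big(\frac sn\Big)^{2r},\\
R^{\rm sel}&=s\sigma^2\lambda+s\Big\{\frac{\lambda}{L(\sigma)}\Big\}^{2r+1},\\
R^{\rm fun}&=\Big(\frac{\sigma^2}n\Big)^{\frac{a+2b-1}{a+2b}}+\frac{\sigma^{2-1/a}}n+n^{-2a}.
\end{aligned}$$

**Theorem 1.** *There are $c,C,n_0$, depending only on $(r,a,b,\kappa,M)$, such that the following hold for all $n\ge n_0$, all $(s,p)$ satisfying C5, and all $\sigma\in[0,1]$.*

*(a) The estimator of Section 2.2 satisfies $\sup_{\mathcal P(\sigma)}E\|\hat\eta-\eta\|^2\le CR_n(\sigma)$.*

*(b) Every estimator $\check\eta$ satisfies $\sup_{\mathcal P(\sigma)}E\|\check\eta-\eta\|^2\ge cR_n(\sigma)$.*

**Remark 1.** The first term in each line is the classical one. It is overtaken in $R^{\rm add}$ when $\sigma^2\ll s(s/n)^{2r}$, in $R^{\rm sel}$ when $\sigma\ll\lambda^r$, and in $R^{\rm fun}$ when $\sigma\ll n^{-a/(2b-a)}$. For a very smooth slope, the last transition occurs at only moderately small noise. Part (b) holds already for independent uniform covariates and an independent Gaussian $X$.

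**Remark 2.** At a fixed noise level, under suitable sparsity conditions, one component can be estimated as well as if the others were known (Gregory et al. (2021)). This fails without noise. The prior that gives $s(s/n)^{2r}$ in the proof of (b) is exchangeable over components, so the minimax risk for $h_1$ alone is at least $c(s/n)^{2r}$. If all else is known and $\sigma=0$, the rounds applied to $h_1$ alone give $O(n^{-2r})$.

We turn to exact selection. Let $\mathcal P(\sigma,\rho)$ be the subset of $\mathcal P(\sigma)$ in which $Z_1,\ldots,Z_p,X$ are independent, each $Z_j$ is uniform, and $\|h_j\|_2^2\ge\rho$ for all $j\in S$. Put
$$\sigma_*^2=\sigma^2+s(s/n)^{2r}+n^{-2a},\qquad \rho_n=(\sigma_*^2/n)^{4r/(4r+1)}.$$

**Theorem 2.** *Assume C5, $r>1/4$, $\log^3n\le s<p\le n^M$, and that $F'$ is $M$-Lipschitz. There is a constant $C$ such that, as $n\to\infty$:*

*(a) a selector $\hat S$, which uses $\sigma$, satisfies $\sup_{\mathcal P(\sigma,\,\rho_n\log^Cn)}P(\hat S\ne S)\to0$;*

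*(b) every selector $\check S$ satisfies $\sup_{\mathcal P(\sigma,\,\rho_n\log^{-C}n)}P(\check S\ne S)\ge1/2-o(1)$.*

**Remark 3.** The exponent $4r/(4r+1)$ is familiar from selection in Gaussian white noise (Butucea and Stepanova (2017)). What is new is that $\sigma_*^2$ replaces $\sigma^2$. Thus the other components and the curve raise the selection threshold although they are independent of the covariate being tested.

## 4. Discussion and concluding remarks

Theorem 1 shows how far better measurement of the response can help. Once $\sigma$ is small, accuracy is limited by the number of observations per component, by the search over covariates, and by uncertainty about the eigenfunctions. The last limit does not improve with the smoothness of the slope.

The results have several restrictions. The curves are fully observed, whereas Liu et al. presmooth noisy measurements. The log and logit links do not satisfy C1. If $\eta$ lies in a known compact interval, they can be extended linearly outside it and Theorem 1(a) applies; we do not claim the lower bound for that smaller class. The estimator adapts to $\sigma$ but uses $s$ and the fixed constants. Theorem 2 leaves a logarithmic gap and assumes independence. We have not studied finite-sample performance numerically.

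## Appendix: Proofs

Throughout, $n$ is large.

### A.1 Preliminary lemmas

Let $\epsilon$ be the error of the median of means with $J\le N$ blocks, computed from $N$ independent copies of a variable with variance at most $V$. If $\epsilon^2>x$, at least $J/2$ block averages have squared error above $x$. Chebyshev's inequality and a union bound over subsets of blocks give
$$P(\epsilon^2>x)\le\{8JV/(Nx)\}^{J/2}. \tag{A.1}$$

We use the following form of Theorem 9 of Koltchinskii and Lounici (2017). Suppose a centered random element of a Hilbert space is sub-Gaussian as in C3, with covariance $\Sigma\preceq I$. Then, for $x\ge1$, its sample covariance from $N$ copies is within $C(\sqrt y+y)$ of $\Sigma$ in operator norm with probability at least $1-e^{-x}$, where $y=(\operatorname{tr}\Sigma+x)/N$.

Apply this to $(\Gamma+\nu_*)^{-1/2}X$ with $\nu_*=C_1n^{-a}$. The trace is at most $CC_1^{-1/a}n$. Hence, for $C_1$ large, the event
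$$\mathcal A=\{-\tfrac12(\Gamma+\nu_*)\preceq\hat\Gamma-\Gamma\preceq\tfrac12(\Gamma+\nu_*)\}$$
has probability at least $1-e^{-cn}$. Choose $c_1$ so that $\nu_m\ge3\nu_*$ for $m\le c_1n$.

Let $\hat Q_m$ be the projection onto the orthogonal complement of $\hat\phi_1,\ldots,\hat\phi_m$, and put
$$\|\beta\|_*^2=\sum_k\max(\hat\nu_k,\nu_*)\langle\beta,\hat\phi_k\rangle^2,\qquad \Psi_m=\sum_k\frac{\xi_k^2}{\nu_k+\nu_m}.$$
Since $\sum_k\nu_k/(\nu_k+\nu_m)\le Cm$, condition C3 and Minkowski's inequality give
$$E(\Psi_m\mid\mathbf Z)\le Cm,\qquad E\Psi_m^2\le Cm^2. \tag{A.2}$$

**Lemma 1.** *Let $1\le m\le c_1n$. On $\mathcal A$, for all $\beta$,*
$$\|\beta\|_\Gamma\le2\|\beta\|_*,\qquad \|\beta\|_*\le C(\|\beta\|_\Gamma+\|\hat Q_m\beta\|_*),\qquad \sum_{k\le m}\hat\nu_k^{-1}\langle X,\hat\phi_k\rangle^2\le8\Psi_m .$$
*Moreover, $E(1_{\mathcal A}\|\hat Q_m\alpha\|_*^2)\le C(m^{1-a-2b}+m^{1-2a}/n)$.*

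*Proof.* On $\mathcal A$, the min–max principle gives $\nu_*\le\nu_k/3\le\hat\nu_k\le2\nu_k$ for $k\le m$. Also $\Gamma+x\preceq2(\hat\Gamma+x)$ for $x\ge\nu_*$. Taking $x=\nu_*$ gives the first inequality. Taking $x=\nu_m$, inverting, and using $\hat\nu_k+\nu_m\le4\hat\nu_k$ gives the third.

If $\hat Q_m\beta=0$, then $\|\beta\|_*^2=\langle\hat\Gamma\beta,\beta\rangle\le\frac32\|\beta\|_\Gamma^2+\frac12\|\beta\|_*^2$. The second inequality follows by splitting a general $\beta$ and using the first.

On the range of $\hat Q_m$ we have $\hat\Gamma\preceq2\nu_m$. Therefore
$$\|\hat Q_m\alpha\|_*^2\le2\nu_m\|\hat Q_m\alpha\|_2^2,\qquad \hat Q_m\preceq3\nu_m(\hat\Gamma+\nu_m)^{-1}\preceq6\nu_m(\Gamma+\nu_m)^{-1}.$$
Indices with $\nu_k<4\nu_m$ satisfy $k\ge cm$, so their part of $\alpha$ has squared $L^2$ norm at most $Cm^{1-2b}$.

For $\nu_k\ge4\nu_m$, use the identity $(\hat\Gamma-\nu_k)\hat Q_m\phi_k=\hat Q_m(\hat\Gamma-\Gamma)\phi_k$. It yields
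$$E(1_{\mathcal A}\|\hat Q_m\phi_k\|_2^2)\le\frac{24\nu_m}{\nu_k^2}E\|(\Gamma+\nu_m)^{-1/2}(\hat\Gamma-\Gamma)\phi_k\|_2^2\le\frac{C\nu_m}{n\nu_k^2}E(\xi_k^2\Psi_m)\le\frac{Cm\nu_m}{n\nu_k}.$$
Since $b>a/2+1$, we have $\sum_k|\gamma_k|\nu_k^{-1/2}\le C$. Minkowski's inequality gives $E(1_{\mathcal A}\|\hat Q_m\alpha\|_2^2)\le C(m^{1-2b}+m\nu_m/n)$, which proves the last claim. ∎

For $f$ as in (2.2), define the Hilbert norm $\|f\|_*$ by replacing $\|\beta\|_\Gamma$ with $\|\beta\|_*$.

**Lemma 2.** *There are constants $\tau,c_2>0$, an integer $A\ge2$ and $\varrho<1$ with the following property. Suppose that $\mathcal A$ holds, that $\tilde\eta$ has at most $As$ nonzero components, all in $\mathcal B$, and that its slope lies in the span of $\hat\phi_1,\ldots,\hat\phi_m$. Suppose also that $m\le c_1n$, $J\ge4$ and*
$$D:=sK+m+sJ(p/s)^{2/J}\le c_2N .$$
*Then, conditionally on the earlier data, the output $\eta^+$ of the round satisfies*
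$$E\|\eta^+-\eta\|_*^2\le\varrho\|\tilde\eta-\eta\|_*^2+C\big\{\sigma^2D/N+s(J/N)^{2r+1}+sK^{-2r}+\|\hat Q_m\alpha\|_*^2\big\}.$$

*Proof.* Write $\delta=\eta-\tilde\eta$, with additive components $\delta_j$. Put
$$S_\delta=\{j:\delta_j\neq0\},\qquad v=\sigma^2+\|\delta\|_*^2,\qquad \Delta=sK^{-2r}+\|\hat Q_m\alpha\|_*^2 .$$

*The population step.* Define $G$ by $\langle G,f\rangle_*=E(\zeta f)$ for all $f$. By C1, $E(\zeta\mid\mathbf Z,X)$ equals $\delta$ times a factor in $[M^{-1},M]$. Hence C4 and Lemma 1 give constants $0<c'<C'$, not depending on $A$, with
$$\|G\|_*\le C'\|\delta\|_*,\qquad\langle G,\delta\rangle_*\ge2c'\|\delta\|_*^2-C'\|\hat Q_m\alpha\|_*^2 .$$
Let $\Pi$ be the orthogonal projection onto the span of the constant, all $B_l(Z_j)$ with $l\le K$, and all $\langle X,\hat\phi_k\rangle$ with $k\le m$. By (2.3), $\|\delta-\Pi\delta\|_*^2\le C\Delta$. Thus $\langle\Pi G,\delta\rangle_*\ge c'\|\delta\|_*^2-C\Delta$. With $\tau=c'/C'^2$,
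$$\|\delta-\tau\Pi G\|_*^2\le(1-c'\tau)\|\delta\|_*^2+C\Delta. \tag{A.3}$$

*Error in Step 1.* The vector $\hat g$ is unbiased for $\Pi G$. Let $W_1$ be the $*$-norm of $\hat g-\Pi G$ restricted to the intercept, the slope and the components in $S_\delta$.

We have $E(\zeta^2\mid\mathbf Z,X)\le\sigma^2+M^2\delta^2$, so $E\zeta^2\le Cv$. Also $E(\zeta^2\Psi_m)\le Cmv$. To see this, apply the first part of (A.2) to the part of $\delta$ that depends on $\mathbf Z$. Apply Cauchy–Schwarz and the second part of (A.2) to the part that is linear in $X$. Summing coordinate variances with (2.3) and Lemma 1 gives
$$EW_1^2\le C(sK+m)v/N. \tag{A.4}$$

Let $\vartheta_j=\langle(\Pi G)_j,u_j\rangle$, and obtain $\bar G$ from $\hat g$ by replacing each $\hat g_j$, $1\le j\le p$, with $\vartheta_ju_j$. The function $\vartheta_ju_j$ is the projection of $(\Pi G)_j$ onto a line containing $\hat g_j$. It is therefore at least as close to $(\Pi G)_j$ as $\hat g_j$ is, and its norm is at most $\|(\Pi G)_j\|_2$. Using the first fact on $S_\delta$ and the second off $S_\delta$,
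$$\|\delta-\tau\bar G\|_*\le\|\delta-\tau\Pi G\|_*+\tau W_1. \tag{A.5}$$

*Error in Step 2.* Condition on the first batch. The variable $\zeta u_j(Z_j)$ has mean $\vartheta_j$. Since $\delta-\delta_j$ does not involve $Z_j$, the density bound in C4 gives
$$E\{\zeta^2u_j(Z_j)^2\}\le C(v+\|\delta_j\|_\infty^2).$$
Let $\epsilon_j=\hat\vartheta_j-\vartheta_j$, and let $W_2^2$ be the largest sum of $\epsilon_j^2$ over at most $(A+1)s$ indices.

For $j\notin S_\delta$, (A.1) gives $P(\epsilon_j^2>x)\le(s/p)(x_0/x)^{J/2}$ with $x_0=CJ(p/s)^{2/J}v/N$. As $J\ge4$, this implies $E(\epsilon_j^2-x_0)_+\le sx_0/p$. These indices therefore contribute at most $(A+2)sx_0$ to $EW_2^2$.

For $j\in S_\delta$, (A.1) gives $E\epsilon_j^2\le CJ(v+\|\delta_j\|_\infty^2)/N$. Bound the sup norm by (2.3), with $\lfloor c_2N/J\rfloor\ge1$ in place of $K$. Altogether, with $C$ not depending on $c_2$,
$$EW_2^2\le C\big\{Dv/N+c_2\|\delta\|_*^2+c_2^{-2r}s(J/N)^{2r+1}\big\}. \tag{A.6}$$

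*Step 3.* Let $y$ be the updated fit before thresholding, with the components that are neither retained nor in $S$ set to zero. Then
$$\|y-\eta\|_*\le\|\delta-\tau\bar G\|_*+\tau W_2 .$$
At most $s$ components of $y$ are discarded. If any is, then at least $(A-1)s$ retained components lie outside $S$, and each is at least as large as every discarded one. The discarded part thus has norm at most $(A-1)^{-1/2}\|y-\eta\|_*$. Clipping moves no coordinate away from its true value, since $\|\alpha\|_2\le2M$. With (A.5),
$$\|\eta^+-\eta\|_*\le\{1+(A-1)^{-1/2}\}\big(\|\delta-\tau\Pi G\|_*+\tau W_1+\tau W_2\big).$$

Fix $A$ and $x>0$ such that $\varrho_1=\{1+(A-1)^{-1/2}\}^2(1+x)(1-c'\tau)<1$. Square the last display, using $(y_1+y_2)^2\le(1+x)y_1^2+(1+1/x)y_2^2$, and insert (A.3), (A.4) and (A.6). The coefficient of $\|\delta\|_*^2$ is at most $\varrho_1+Cc_2$, which is below one for small $c_2$. ∎

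### A.2 Proof of Theorem 1(a)

*A single candidate.* Take $\bar\sigma\ge\sigma$, and write $\bar L=L(\bar\sigma)$ and $\bar R=R_n(\bar\sigma)$. The choice of $J$ gives
$$(p/s)^{2/J}\le e^{\kappa\bar L/2}\le n^{\kappa/2},\qquad J/n\le C(n^{-1}+\lambda/\bar L)\le C\lambda .$$
By C5, $sJ(p/s)^{2/J}\le Cn^{1-\kappa/2}$. Hence $D\le20c_0N$ in every round of (2.4), and Lemma 2 applies throughout if $c_0$ is small.

Since $\bar\sigma^2e^{\bar L}\le e\bar\sigma^2+\lambda^{2r}$, we have $\bar\sigma^2e^{\bar L/2}\le C\{\bar\sigma^2+(\lambda/\bar L)^{2r}\}$. It follows that
$$\frac{\bar\sigma^2sJ(p/s)^{2/J}}n+s\Big(\frac Jn\Big)^{2r+1}\le Cs\big\{\bar\sigma^2\lambda+(\lambda/\bar L)^{2r+1}+n^{-2r-1}\big\}\le C\bar R .$$
Substituting $K_*$ and $m_*$, and using $a+2b-1>2a$, we also get
$$\bar\sigma^2(sK_*+m_*)/n+sK_*^{-2r}+m_*^{1-a-2b}+m_*^{1-2a}/n\le C\bar R .$$

By Lemma 1, the remainder in Lemma 2 at round $t$ therefore has expectation at most $Ct^C\bar R$ on $\mathcal A$. The initial squared error is at most $Cn^2$. Iterating, the expected final squared $*$-error on $\mathcal A$ is at most
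$$C\varrho^Tn^2+C\bar R\sum_{t\ge1}\varrho^{t-1}t^C\le C\bar R ,$$
because $\bar R\ge n^{-2a}$. Clipping bounds the loss by $Cn^2$ everywhere, so $\mathcal A^c$ is negligible. The candidate has risk at most $C\bar R$.

Now let $\bar\sigma$ be the smallest grid value that is at least $\sigma$. Either $\bar\sigma\le2\sigma$, or $\bar\sigma=2^{-T}$, which is smaller than every fixed power of $1/n$. In both cases $R_n(\bar\sigma)\le CR_n(\sigma)$.

*Validation.* Condition on the candidates. Put $R=R_n(\sigma)$ and $d_i^2=E\{F(\eta_i)-F(\eta)\}^2$, which is of the order of $\|\eta_i-\eta\|^2$. Let $\delta=\eta_i-\eta$. Apply (2.3) with $K=\lceil(n/s)^{2r/(2r+1)}\rceil$ to get
$$\Big\|\sum_j\delta_j\Big\|_\infty^2\le Cs(Kd_i^2+sK^{-2r})\le Cn(s/n)^{1/(2r+1)}(d_i^2+R).$$
With C3–C5, this gives $E\delta^4\le Cn^{1-c}(d_i^2+R)^2$. Also $\sigma^2\le n^{1-1/(2r+1)}R$.

The variable defining $D_{ii'}$ thus has mean $d_i^2-d_{i'}^2$ and variance at most $Cn^{1-c}(d_i^2+d_{i'}^2+R)^2$. By (A.1), outside an event of probability $e^{-c\log^2n}$, all pairs satisfy
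$$|D_{ii'}-d_i^2+d_{i'}^2|\le\tfrac12(d_i^2+d_{i'}^2+R).$$
If $\hat\imath$ is the selected index, then for every $i$,
$$\tfrac12d_{\hat\imath}^2-\tfrac32d_i^2-\tfrac12R\le D_{\hat\imath i}\le\max_{i'}D_{ii'}\le\tfrac32d_i^2+\tfrac12R .$$
So $d_{\hat\imath}^2\le6d_i^2+2R$. Take expectations, using the bound $Cn^2$ on the exceptional event. ∎

### A.3 Proof of Theorem 1(b)

**Lemma 3.** *Let $Y=F\{\eta_0(V)+\theta^\top\mathbf b(V)\}+\sigma\varepsilon$, where $\theta\in[-t,t]^d$, $\varepsilon\sim N(0,1)$ is independent of $V$, and $E_\theta|\mathbf b(V)|^2\le dB$. Suppose the law of $V$ is a smooth family with Fisher information $\mathcal I$ times the identity, where $\mathcal I=0$ is allowed. Give $\theta$ the prior density $\prod_it^{-1}\cos^2\{\pi\theta_i/(2t)\}$. Then every estimator based on $n$ copies of $(V,Y)$ satisfies*
$$E|\check\theta-\theta|^2\ge\begin{cases}d\,/\,(\pi^2t^{-2}+n\mathcal I+nM^2B/\sigma^2),&\sigma>0,\\ d\,/\,\{4(\pi^2t^{-2}+n\mathcal I)\},&\sigma=0,\ d\ge2n.\end{cases}$$

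*Proof.* The prior has information $\pi^2/t^2$ per coordinate. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk below by $d^2$ divided by the sum of the traces of the prior information and the expected sample information. This gives the first case.

In the second case we may assume that $\check\theta$ lies in the cube. Let $f(\theta,\mathbf v)$ be the joint density of $\theta$ and $\mathbf v=(V_1,\ldots,V_n)$. Let $\Pi_{\mathbf v}$ project onto the orthogonal complement of $\mathbf b(V_1),\ldots,\mathbf b(V_n)$, so that its rank is at least $d/2$. For fixed $\mathbf v$, the responses do not change when $\theta$ moves in the range of $\Pi_{\mathbf v}$, and hence neither does $\check\theta$. Integration by parts along these directions gives
$$\int(\check\theta-\theta)^\top\Pi_{\mathbf v}\nabla_\theta f\,d\theta=\operatorname{tr}(\Pi_{\mathbf v})\int f\,d\theta .$$
Integrate over $\mathbf v$ and apply Cauchy–Schwarz, with $E|\nabla_\theta\log f|^2=d(\pi^2t^{-2}+n\mathcal I)$. ∎

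It suffices to obtain each term of $R_n(\sigma)$ separately. Noiseless distributions may be used for every $\sigma$, because $\mathcal P(0)\subset\mathcal P(\sigma)$.

The $Z_j$ are independent, uniform and independent of $X$. Unless stated otherwise, $X$ is Gaussian with eigenpairs $(k^{-a},e_k)$ for a fixed basis $e_k$, and parts of $\eta$ that are not mentioned are zero.

Let $\chi$ be a positive multiple of the derivative of $\{z(1-z)\}^{q+3}$ on $[0,1]$, extended by zero. Choose the multiple so small that $\|\chi\|_\infty\le1/2$ and that every sum $w^r\sum_l\theta_l\chi(z/w-l)$, with $|\theta_l|\le1$ and cells inside $[0,1]$, lies in $\frac12\mathcal H(r)$.

*The terms of $R^{\rm add}$.* For $j\le s$, let $h_j(z)=\sum_{l=0}^{K-1}\theta_{jl}\sqrt K\chi(Kz-l)$. Lemma 3 applies with $d=sK$, $t=K^{-r-1/2}$, $B=1$ and $\mathcal I=0$. After projecting the estimator onto these orthogonal functions, the loss is at least $c|\check\theta-\theta|^2$.

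For $\sigma>0$, take $K=\lceil(n/\sigma^2)^{1/(2r+1)}\rceil$. For noiseless data, take $K=\lceil2n/s\rceil$. Each choice gives the lower bound $csK^{-2r}$, and these are the two terms.

*The terms of $R^{\rm fun}$.* First let $\alpha=\sum_{k\le m}\theta_ke_{m+k}$, with $t=(2m)^{-b}$, $B=m^{-a}$ and $m=\lceil(n/\sigma^2)^{1/(a+2b)}\rceil$. The loss is at least $(2m)^{-a}|\check\theta-\theta|^2$, so Lemma 3 gives the first term.

For the other two terms, put $\nu=(2m)^{-a}$ and
$$\alpha=e_1+\sum_{k\le m}\theta_ke_{m+k},\qquad X=U\alpha+\sum_k\sqrt{\nu_k'}\,W_ke_k. \tag{A.7}$$
Here $U,W_1,W_2,\ldots$ are independent standard normal. We set $\nu_k'=\nu$ for $k=1$ and for $m<k\le2m$, and $\nu'_k=k^{-a}$ otherwise.

If $|\theta|\le1$, then $\alpha$ is a multiple of the leading eigenfunction, whose eigenvalue lies in $[1,3]$. The remaining eigenvalues are $\nu_k'$, $k\ge2$. So C3 holds. The loss is at least $\nu|\check\theta-\theta|^2$.

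Reveal $U$ as part of $V$. Given $U$, the vector $\mathbf b=(\langle X,e_{m+k}\rangle)_{k\le m}$ is $N(U\theta,\nu I)$, and the law of the other coordinates does not involve $\theta$. Lemma 3 applies with $t^2=\nu/n$, $\mathcal I=1/\nu$ and $B=2\nu$. Take $m=\lceil\sigma^{-1/a}\rceil$ for $\sigma>0$, so that $\nu\le\sigma$, and take $m=2n$ for noiseless data. Both choices give the bound $cm\nu^2/n$. Its order is $\sigma^{2-1/a}/n$ and $n^{-2a}$, respectively.

*The terms of $R^{\rm sel}$.* If $n\lambda\le n^{1/(2r+1)}$, then $R^{\rm sel}\le R^{\rm add}$. Otherwise form $s$ disjoint groups of $p'=\lfloor p/s\rfloor$ covariates, and note that $\log p'\ge n\lambda/2\to\infty$.

Independently in each group, choose one index $j^*$ uniformly. Give it a component $h$, specified below, with $\|h\|_2^2\ge cw^{2r+1}$. Guess $j^*$ by the largest estimated component in the group. A wrong guess costs at least $\|h\|_2^2/2$ within that group.

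It is therefore enough to show that every guess errs with probability at least $1/2$, even when the other groups' components are revealed. The risk is then at least $csw^{2r+1}$.

In cases (i) and (ii), let $\sigma>0$, $h(z)=w^r\chi(z/w)$ and $Y=F(\eta)+\varepsilon$. Let $\mathcal K$ be the Kullback–Leibler divergence of the sample from its law with $h$ removed. By Fano's inequality, the error probability is at least $1-(\mathcal K+\log2)/\log p'$.

(i) For $\varepsilon\sim N(0,\sigma^2)$ we have $\mathcal K\le Cnw^{2r+1}/\sigma^2$. So we may take $w^{2r+1}=c\sigma^2\lambda$.

(ii) Let $w\le\lambda$, $\varsigma=\sigma+M\lambda^r$ and $\pi_0=\sigma^2/(2\varsigma^2)$. Draw $\varepsilon$ from $(1-\pi_0)N(0,\sigma^2/2)+\pi_0N(0,\varsigma^2)$, which has variance at most $\sigma^2$. Its density is at most $1/\sigma$ and at least $\pi_0$ times the $N(0,\varsigma^2)$ density. A shift of size at most $\varsigma$ therefore has divergence at most $C+3\log(\varsigma/\sigma)$.

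Only observations with $Z_{j^*}\le w$ are shifted. Hence $\mathcal K\le Cnw\log(e+\lambda^{2r}/\sigma^2)$, and we may take $w=c\lambda/\log(e+\lambda^{2r}/\sigma^2)$.

(iii) Let the data be noiseless. Put $w=c\lambda/\log n$, $\omega=w/n^3$ and
$$h(z)=w^r\chi(z/w)+\omega^r\sum_{l=0}^{n^3-1}\theta_l\chi(z/\omega-l),$$
with $\theta_l$ independent and uniform on $[-1,1]$. Since $F$ is invertible, we observe in effect the values $h(Z_{ij^*})$.

With probability at least $1-1/n$, no two of the $Z_{ij^*}$ share one of the cells of width $\omega$. Given $j^*=j$ and such a design, the observed values are independent. Each is zero if $Z_{ij}>w$. Otherwise it is uniform on a subinterval of $[-1,1]$ with half-length $\omega^r|\chi(x_{ij})|$, where $x_{ij}$ is the fractional part of $Z_{ij}/\omega$.

Let $Q$ put mass $1-w$ at zero and spread mass $w$ uniformly on $[-1,1]$. The density of the observed values with respect to $Q^n$ is at most $e^{\Lambda_j}$, where
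$$\Lambda_j=\sum_{i:Z_{ij}>w}\log\frac1{1-w}+\sum_{i:Z_{ij}\le w}\log\frac1{w\omega^r|\chi(x_{ij})|}\ \ge0 .$$
Since $\log|\chi|$ is integrable, $E\Lambda_j\le Cnw\log n$. Splitting according to whether $\Lambda_{j^*}>\frac12\log p'$, any guess $\check\jmath$ satisfies
$$P(\check\jmath=j^*)\le\frac1n+\frac{Cnw\log n}{\log p'}+\frac{\sqrt{p'}}{p'}\,E\sum_jQ^n(\check\jmath=j\mid\text{design}).$$
The last sum equals one. The right side is thus below $1/2$ when the constant in $w$ is small.

Case (i) gives the first term of $R^{\rm sel}$. Cases (ii) and (iii) together give the second. ∎

### A.4 Proof of Theorem 2

*Part (a).* As $p\le n^M$, we have $\lambda^{2r+1}\le n^{-2r}$. The weighted arithmetic–geometric mean inequality and C5 then give $R_n(\sigma)\le C\sigma_*^2$. Compute $\hat\eta$ on half the sample. By Theorem 1, $\|\hat\eta-\eta\|^2\le\sigma_*^2\log n$ with probability tending to one. Condition on such a fit.

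Split the other half into $T$ pairs of batches of size $N=\lfloor n/(4T)\rfloor$. Put
$$v=\sigma_*^2(\log n)^{4r+1},\qquad K=\lceil(N/v)^{2/(4r+1)}\rceil .$$
Then $N^{-2r}\le v\le N$, and so
$$v\sqrt K/N\le CK^{-2r}\le\rho_n\log^Cn,\qquad K\le2N^{(4r+2)/(4r+1)}. \tag{A.8}$$
For covariate $j$, use the residual $\zeta=Y-F\{\hat\eta-\hat h_j(Z_j)\}$. On each pair, let $\mathcal U$ be the inner product of the two versions of $\hat g_j$ from Step 1. Select $j$ if $\mathcal U>K^{-2r}\log n$ for a majority of the pairs.

Let $x=\|h_j\|_2$ and $g=E\hat g_j$. By independence, $E(\zeta\mid Z_j)=\psi\{h_j(Z_j)\}$ for a function $\psi$ with $M^{-1}\le\psi'\le M$. This conditional mean has standard deviation at most $Mx$, and its covariance with $h_j(Z_j)$ is at least $x^2/M$. By (2.3),
$$x/M-CK^{-r}\le\|g\|_2\le Mx .$$

Also $\varphi(z):=E(\zeta^2\mid Z_j=z)\le C\{v+h_j(z)^2\}$. Let $\Sigma$ be the covariance matrix of $(\zeta B_l(Z_j))_{l\le K}$. Using $2\varphi(z)\varphi(z')\le\varphi(z)^2+\varphi(z')^2$ and (2.3),
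$$\|\Sigma\|_F^2\le\iint\varphi(z)\varphi(z')\Big\{\sum_{l\le K}B_l(z)B_l(z')\Big\}^2dz\,dz'\le CK\int\varphi^2 .$$
We have $E\,\mathcal U=\|g\|_2^2$. Identifying $g$ with its coefficient vector,
$$\operatorname{Var}\mathcal U=\frac{2g^\top\Sigma g}N+\frac{\|\Sigma\|_F^2}{N^2}\le C\Big\{\frac{x^2(v+\|h_j\|_\infty^2)}N+\frac{K(v^2+x^2\|h_j\|_\infty^2)}{N^2}\Big\}.$$

If $x=0$, the mean is zero and the variance is at most $CK^{-4r}$.

If $x^2\ge K^{-2r}\log^2n$, the mean is at least $cx^2$. Optimizing the last inequality of (2.3) gives
$$\|h_j\|_\infty^2/x^2\le Cx^{-2/(2r+1)}=o(K^{2r/(2r+1)}).$$
With (A.8), this shows that $\operatorname{Var}\mathcal U=o(x^4)$.

In both cases each pair errs with probability at most $1/16$, so the majority errs with probability at most $2^{-T}$. A union bound over $p\le n^M$ covariates proves (a).

*Part (b).* We first construct a nuisance that acts as Gaussian noise. Precisely, it will satisfy the following statement.

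> (∗) Given side information independent of $(Z_{is},Z_{i,s+1})_{i\le n}$, the $n$ values of the nuisance are jointly Gaussian. With probability tending to one, their covariance satisfies $\Sigma_0\succeq\sigma_0^2I$, where $\sigma_0$ is a nonrandom number with $\sigma_*^2\log^{-C}n\le\sigma_0^2\le C\sigma_*^2$.

The side information always includes all the other covariates. The construction depends on which term of $\sigma_*^2$ is largest.

*Case 1: $s(s/n)^{2r}$ is largest.* Use noiseless responses. Let $K_0=\lceil n\log^2n/s\rceil\le n$, and for $j<s$ put
$$h_j(z)=\chi(z)+\frac{K_0^{-r}}{\log n}\sum_{l=0}^{K_0-1}\theta_{jl}\chi(K_0z-l),$$
with independent standard normal $\theta_{jl}$. With probability tending to one, these functions lie in $\mathcal H(r)$ and have norms at least $c$. Given the design,
$$\Sigma_0=K_0^{-2r}(\log n)^{-2}\sum_{j<s}A_jA_j^\top,\qquad (A_j)_{il}=\chi(K_0Z_{ij}-l).$$

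Since $\int\chi=0$, we have $EA_jA_j^\top=\|\chi\|_2^2I$. The norm of $A_jA_j^\top$ is at most the largest cell count of covariate $j$. By the binomial Chernoff bound, this count exceeds $\ell=10s/\log^2n\ge10\log n$ with probability at most $K_02^{-\ell}\le n^{-5}$. Replacing $A_jA_j^\top$ by zero on that event changes its mean by at most $n^{-4}$ in norm.

We now use the matrix Chernoff inequality (Tropp (2012)). Consider independent positive semidefinite $n\times n$ matrices of norm at most $\ell$ whose sum has mean $\succeq yI$. Their sum is $\succeq yI/2$ with probability at least $1-ne^{-y/(8\ell)}$. Here $y=cs$, so (∗) holds with $\sigma_0^2=csK_0^{-2r}/\log^2n$.

*Case 2: $n^{-2a}$ is largest.* Use noiseless responses and (A.7), with $m=4n$ and $\theta\sim N(0,\nu I/n)$. Then $|\theta|\le1$ with probability tending to one. Reveal $\mathbf U=(U_1,\ldots,U_n)^\top$. Given $\mathbf U$ and the curves, $\theta$ is Gaussian with covariance $\nu I/(n+|\mathbf U|^2)$. Hence
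$$\Sigma_0=\nu\,\mathbf B\mathbf B^\top/(n+|\mathbf U|^2),\qquad \mathbf B_{ik}=\langle X_i,e_{m+k}\rangle .$$

Given only $\mathbf U$, the columns of $\mathbf B$ are independent $N\{0,\nu(I+\mathbf U\mathbf U^\top/n)\}$. An $n\times4n$ standard Gaussian matrix has smallest singular value at least $\sqrt n/2$ with probability at least $1-e^{-n/8}$ (Davidson and Szarek (2001)). So (∗) holds with $\sigma_0^2=\nu^2/12$.

*Case 3: $\sigma^2$ is largest.* Use $Y=F(\eta)+\sigma\varepsilon$ with standard normal $\varepsilon$. For the moment replace $F(\eta)$ by $F(0)+F'(0)\eta$. The rescaled errors then satisfy (∗) with $\sigma_0=\sigma/F'(0)$.

*The hidden component.* Let $K=\lceil(n/\sigma_0^2)^{2/(4r+1)}\rceil$, which lies between $n^c$ and $n^C$. Let $\epsilon=K^{-r}/\log n$ and
$$H(z)=\epsilon K^{-1/2}\sum_{l=1}^K\{\theta_l\cos(2\pi lz)+\theta'_l\sin(2\pi lz)\},$$
with new independent standard normal coefficients. Then $\|H\|_2^2/\epsilon^2\to1$ in probability.

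Bernstein's inequality for trigonometric polynomials states that $\|H^{(i)}\|_\infty\le(2\pi K)^i\|H\|_\infty$. Combined with a union bound over a grid of $CK$ points, it gives $\|H\|_\infty=O_p(\epsilon\sqrt{\log n})=o_p(K^{-r})$. Applied with $i=q$ and $i=q+1$, it then shows that $H\in\mathcal H(r)$ with probability tending to one.

Compare the two priors that assign $H$ to covariate $j=s$ and to covariate $j=s+1$. Their supports $S$ differ. For $C$ large, both lie in $\mathcal P(\sigma,\rho_n\log^{-C}n)$ with probability tending to one.

Given the design and the side information, an invertible transformation of the responses is Gaussian with covariance $\Sigma_0+\epsilon^2I+\Xi_j$. Its mean does not depend on $j$. The matrix $\Xi_j$ has zero diagonal, and its other entries have second moment $\epsilon^4/(2K)$.

Two Gaussian laws with a common mean and covariances $\Sigma_1,\Sigma_2\succeq\sigma_0^2I$ have symmetrized divergence
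$$\tfrac12\operatorname{tr}\{(\Sigma_1-\Sigma_2)\Sigma_2^{-1}(\Sigma_1-\Sigma_2)\Sigma_1^{-1}\}\le\|\Sigma_1-\Sigma_2\|_F^2/(2\sigma_0^4).$$
On the event in (∗), the expected divergence between the two conditional laws is therefore at most
$$Cn^2\epsilon^4/(K\sigma_0^4)\le C\log^{-4}n .$$
In Case 3, the linearization of $F$ costs a divergence of at most
$$Cn\epsilon^4/\sigma^2\le C(n/\sigma^2)^{(1-4r)/(4r+1)},$$
which tends to zero because $r>1/4$.

By Pinsker's inequality, the total variation distance between the two mixtures tends to zero. The error probabilities of any selector under the two priors thus sum to at least $1-o(1)$, which proves (b). ∎

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis 24*, 246–262.

Blumensath, T. and M. E. Davies (2009). Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis 27*, 265–274.

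Butucea, C. and N. Stepanova (2017). Adaptive variable selection in nonparametric sparse additive models. *Electronic Journal of Statistics 11*, 2321–2357.

Cardot, H. and J. Johannes (2010). Thresholding projection estimators in functional linear models. *Journal of Multivariate Analysis 101*, 395–408.

Cui, H., B. Loureiro, F. Krzakala, and L. Zdeborová (2021). Generalization error rates in kernel regression: The crossover from the noiseless to noisy regime. *Advances in Neural Information Processing Systems 34*.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume 1, 317–366.

DeVore, R., R. D. Nowak, R. Parhi, G. Petrova, and J. W. Siegel (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

Dou, W. W., D. Pollard, and H. H. Zhou (2012). Estimation in functional regression for general exponential families. *Annals of Statistics 40*, 2421–2451.

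Du, J., R. Y. Cao, E. Kwessi, and Z. Z. Zhang (2019). Estimation for generalized partially functional linear additive regression model. *Journal of Applied Statistics 46*, 914–925.

Ferrere, B., F. Gamboa, and J.-M. Loubes (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli 1*, 59–79.

Gregory, K., E. Mammen, and M. Wahl (2021). Statistical inference in sparse high-dimensional additive models. *Annals of Statistics 49*, 1514–1536.

Hall, P. and J. L. Horowitz (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics 35*, 70–91.

Haris, A., N. Simon, and A. Shojaie (2022). Generalized sparse additive models. *Journal of Machine Learning Research 23*(70), 1–56.

Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems 27*.

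Koltchinskii, V. and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli 23*, 110–133.

Kong, D., K. Xue, F. Yao, and H. H. Zhang (2016). Partially functional linear regression in high dimensions. *Biometrika 103*, 147–159.

Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation 49*, 385–403.

Krieg, D. and M. Sonnleitner (2024). Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis 44*, 1346–1371.

Lecué, G. and M. Lerasle (2020). Robust machine learning by median-of-means: Theory and practice. *Annals of Statistics 48*, 906–931.

Liu, Y., Z. Wang, Y. Zheng, W. K. Härdle, and M. Tian (in press). Estimation and model selection procedures in generalized functional partially additive hybrid model with diverging number of covariates. *Statistica Sinica*. doi:10.5705/ss.202024.0358.

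Raskutti, G., M. J. Wainwright, and B. Yu (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research 13*, 389–427.

Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Annals of Statistics 14*, 590–606.

Tan, Z. and C.-H. Zhang (2019). Doubly penalized estimation in additive regression with high-dimensional data. *Annals of Statistics 47*, 2567–2600.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.

Tyagi, H. and J. Vybiral (2019). Learning general sparse additive models from point queries in high dimensions. *Constructive Approximation 50*, 403–455.

Wang, L., L. D. Brown, T. T. Cai, and M. Levine (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics 36*, 646–664.

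Wasilkowski, G. W. and H. Woźniakowski (2007). The power of standard information for multivariate approximation in the randomized setting. *Mathematics of Computation 76*, 965–988.
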